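\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\DeclareMathOperator{\parent}{\mathbf{parent}}
\DeclareMathOperator{\troot}{\mathbf{root}}
\DeclareMathOperator{\degr}{\mathbf{deg}}
\DeclareMathOperator{\emb}{\mathbf{emb}}
\DeclareMathOperator{\can}{\mathbf{can}}
\DeclareMathOperator{\pred}{\mathbf{pred}}
\DeclareMathOperator{\id}{\mathbf{id}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textsc{The Complexity of Mining Induced Subtrees}\\ \textsc{with Identical Label Distribution}}
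\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Two labelled trees have identical label distribution when they are isomorphic up to a one-to-one renaming of labels. Aza\"is and Ingels used this relation to mine subtrees made of a node and all its descendants. We study the cost of mining, up to the same relation, all the induced (connected) subtrees of a dataset of unordered trees. This cost is governed by a number $\alpha$, the ambiguity, which depends only on the topology of the data. For trees of bounded degree with arbitrary labels, we list the $N$ frequent patterns of a dataset of $n$ nodes in time $(n+N)^{O(1+\alpha)}$ and polynomial space. If 3-SAT requires circuits of exponential size at all large input lengths, this exponent is optimal up to a constant factor for each individual topology of bounded degree and large ambiguity. Under the same hypothesis, a class of topologies closed under induced subtrees can be mined in output-polynomial time if and only if its ambiguity is bounded. For bounded degree, the exponent is of order $s$ for Strahler number $s$, $\log\log n$ for polynomial growth, and $\log n/\log\log n$ in general. These three orders are optimal under the usual Exponential Time Hypothesis.
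\end{abstract}

\section{Introduction}

\subsection{Context}

A pattern mining problem on trees is fixed by two choices: which parts of a tree count as patterns, and when two such parts count as the same. A standard answer to the first question is the family of induced subtrees, i.e.\ connected sets of nodes \cite{asai,chi}. As for the second, labels are usually either compared literally or ignored. Aza\"is and Ingels \cite{ai,ia} proposed a third option, which identifies two trees when they are isomorphic up to a one-to-one renaming of labels, called a cipher. A pattern then records which nodes share a label, but not what this label is. On XML data, they found in this way frequent patterns that literal comparison misses.

The patterns of \cite{ai} consist of a node together with all its descendants. A dataset has only linearly many of them, so the whole difficulty lies in comparing them, which is as hard as graph isomorphism \cite{booth}. Induced subtrees can be exponentially many, and the question becomes whether the frequent ones can be listed in time polynomial in their number and in the size of the data. With literal labels, or without labels, this is always possible. We show that with ciphers the answer depends on the topology of the data, and we identify the quantity on which it depends.

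\subsection{Background}

Trees are finite, rooted and unordered. In a labelled tree $T$, node $u$ carries the label $\overline{u}$, and $\attr(T)$ is the set of labels in use. A \emph{topology} is a tree without labels. An \emph{induced subtree} is a nonempty connected set of nodes, rooted at its topmost node, with the inherited labels.

\begin{definition}
A \emph{homomorphism} from $P$ to $T$ is a map $\phi$ such that $\phi(u)$ is a child of $\phi(\parent(u))$ for every $u\neq\troot(P)$. It is an \emph{embedding} if it is injective. An \emph{occurrence} of $P$ in $T$ is an embedding for which some injective map $f:\attr(P)\to\attr(T)$, the \emph{cipher}, satisfies $\overline{\phi(u)}=f(\overline{u})$ for all $u\in P$.
\end{definition}

We write $P\sqsubseteq T$ if an occurrence exists. Bijective occurrences are the tree cipherings of \cite{ai}, and $P\sim T$ means that one exists. A \emph{pattern} is a labelled tree considered up to $\sim$.

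\begin{definition}
The \emph{mining problem} takes as input labelled trees $T_1,\dots,T_t$ and a threshold $1\leq\theta\leq t$. It asks to list, once each, the \emph{frequent} patterns, i.e.\ those that occur in at least $\theta$ of the $T_i$. We denote by $n$ the total number of nodes and by $N$ the number of frequent patterns.
\end{definition}

Mining \emph{on a class} of topologies means that the topologies of the $T_i$ belong to the class, while the labels are arbitrary. Following \cite{jyp}, an algorithm is \emph{output-polynomial} if its total time is $(n+N)^{O(1)}$. It runs in \emph{incremental polynomial time} if the delay between the $i$th output and the next one, or termination, is $(n+i)^{O(1)}$. It has \emph{polynomial delay} if this delay is $n^{O(1)}$. When labels are compared literally or ignored, polynomial delay is achieved on all trees by combining the enumeration of \cite{asai} with a polynomial subtree test \cite{matula}.

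Most of our lower bounds rest on 3-SAT. A \emph{formula} is a conjunction of $m\geq1$ clauses, each on three distinct variables. We use two hypotheses.
\begin{itemize}
\item \emph{ETH}: for some $\delta>0$, no algorithm decides satisfiability in time $O(2^{\delta m})$. By the sparsification lemma, this is the usual Exponential Time Hypothesis \cite{ipz}.
\item \emph{Circuit ETH}: for some $\delta>0$ and every large enough $m$, Boolean circuits that decide satisfiability of formulas with $m$ clauses have size at least $2^{\delta m}$.
\end{itemize}
The second hypothesis is stronger in two respects: it is non-uniform, and it concerns all large input lengths. We use it for statements about arbitrary families of topologies, which need not be computable and may contain trees of very few sizes.

\subsection{Objectives of the paper}

The \emph{skeleton} $U^\circ$ of a tree $U$ is the topology obtained by deleting its leaves. A \emph{pruning} of a tree $P$ is an induced subtree that contains the root. Let $R(P)$ be the number of prunings of $P$, counted as sets of nodes, and $\emb(P,T)$ the number of embeddings of $P$ in $T$.

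\begin{definition}
The \emph{ambiguity} $\alpha(U)$ of a tree $U$ is the least $a\geq0$ such that
$$\emb(P,U^\circ)\leq\big(R(P)\cdot\#U\big)^{a}\qquad\text{for every topology }P.$$
\end{definition}

Thus $U$ has large ambiguity when some shape with few prunings can be placed in $U$ in many ways. Labels play no part in this definition. Our aim is to prove that it nevertheless determines the cost of mining, in the following three steps.

\paragraph{Mining algorithm} For skeletons of bounded degree and ambiguity at most $\alpha$, we list the frequent patterns in polynomial space with delay $(n+i)^{O(1+\alpha)}$ after the $i$th output (Theorem~\ref{thm:upper}). Neither the alphabet nor the number of leaves attached to a node is restricted.

The idea of paying for a hard occurrence test with the patterns already listed is due to Horv\'ath and Ramon \cite{hr}, who obtained incremental polynomial time for connected subgraphs of graphs of bounded treewidth. Their result does not apply here. If each label is turned into a vertex adjacent to the nodes that carry it, the treewidth is unbounded even when the tree is a path.

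\paragraph{Lower bound for each topology} Our main result is a converse that holds topology by topology. Under circuit ETH, if $U$ has a skeleton of bounded degree and large ambiguity, then listing the patterns common to three labellings of $U$ takes time $(n+N)^{\Omega(\alpha(U))}$ in the worst case (Theorem~\ref{thm:lower}). The proof shows that a large set of embeddings always contains many independent choices, on which a formula can be written by means of labels. Bounds that hold for every underlying shape are known for constraint satisfaction \cite{marx} and, under non-uniform hypotheses, for graphical models \cite{csh}. In our setting the reduction must also keep the output small.

\paragraph{Classes of topologies} Call a class \emph{hereditary} if it is closed under induced subtrees. Under circuit ETH, mining on a hereditary class is output-polynomial exactly when the ambiguity is bounded, with no assumption on degrees (Theorem~\ref{thm:class}). We also evaluate the exponent on three natural families (Theorem~\ref{thm:families} and Table~\ref{tab}).

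\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Topologies & Exponent of $n+N$ & Lower bound assumes\\ \hline
one topology $U$, with $\alpha(U)$ large & $\Theta(\alpha(U))$ & circuit ETH\\
Strahler number at most $s$, with $s$ large & $\Theta(s)$ & ETH\\
polynomial growth & $\Theta(\log\log n)$ & ETH\\
no further restriction & $\Theta(\log n/\log\log n)$ & ETH
\end{tabular}
\caption{Cost of mining when skeletons have degree at most a constant $d\geq2$.}
\label{tab}
\end{table}

In particular, under ETH, binary trees of a fixed large Strahler number can be mined in incremental polynomial time but not with polynomial delay. Capelli and Strozecki \cite{cs} separated these two notions under ETH with problems built for that purpose. The hardness found here does not come from isomorphism testing: on binary trees, $\sim$ is decidable in polynomial time by Luks's algorithm for $2$-groups \cite{luks}. It also differs from the hardness of listing only maximal patterns, which arises without ciphers \cite{kko}.

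\medskip

Section~\ref{s:algo} describes the algorithm, Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:classes} treats classes of topologies. A counting lemma, three explicit constructions and an estimate on random trees are deferred to Appendices~\ref{app:count}, \ref{app:frames} and~\ref{app:random}.

\subsection{Notation and vocabulary}

\paragraph{Trees} As in \cite{ai}, $\#T$ is the number of nodes of $T$, and $T(v)$ consists of $v$ and all its descendants. The number of children of $v$ is $\degr(v)$, and its maximum over $T$ is $\degr(T)$. A tree is \emph{binary} if $\degr(T)\leq2$. The \emph{Strahler number} of a leaf is $1$. For any other node, it is the largest Strahler number among its children, increased by $1$ if this maximum is attained more than once. The Strahler number of a tree is that of its root.

\paragraph{Conventions} Logarithms are in base $2$, and $d\geq2$ always denotes an integer bound on degrees. Algorithms are deterministic, and input labels are written on $O(\log n)$ bits.

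\paragraph{Threads} The \emph{key nodes} of $P$ are its root, its leaves and its nodes with at least two children. Let $K(P)$ be the set of key nodes other than the root. If $u\in K(P)$ and $w$ is the nearest key node strictly above $u$, then $u$ is a \emph{successor} of $w$. The \emph{thread} of $u$ is the path from $w$ (excluded) to $u$ (included), and $\lambda(u)$ is its number of nodes. The threads partition the non-root nodes.

If $\degr(P)\leq d$, then
\begin{equation}\label{eq:keys}
\#K(P)\leq2\log R(P)\qquad\text{and}\qquad\prod_{v\text{ not a leaf}}\degr(v)^{\degr(v)}\leq R(P)^{2\log d}.
\end{equation}
This is clear for a single node. Otherwise, let $\ell$ be the number of leaves. Deleting any set of leaves gives a pruning, so $R(P)\geq2^\ell$. Fewer than $\ell$ nodes have two or more children, so $\#K(P)\leq2\ell$. Each child of such a node starts a thread, so the product is at most $d^{\#K(P)}$.

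\section{Algorithm for frequent pattern mining}\label{s:algo}

The algorithm explores skeletons exhaustively and handles leaves and labels in polynomial time. We first bound the cost of each operation in terms of prunings, then compare the number of prunings with the number of patterns already listed.

\subsection{Occurrence test}

\begin{lemma}\label{lem:test}
For $\#P\geq2$, one can decide whether $P\sqsubseteq T$ in polynomial space and in time
$$(\#P+\#T)^{O(1)}\big(R(P^\circ)\cdot\#T\big)^{\alpha(T)}.$$
\end{lemma}

\begin{proof}
Any occurrence restricts to an embedding of $P^\circ$ in $T^\circ$. We generate these embeddings by backtracking, placing the nodes of $P^\circ$ in a fixed preorder. Each partial solution is an embedding of one of $\#P^\circ$ fixed prunings $P'$ of $P^\circ$, and $R(P')\leq R(P^\circ)$. Hence there are at most $\#P\,(R(P^\circ)\#T)^{\alpha(T)}$ partial solutions.

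Let $\phi$ be an embedding of $P^\circ$ in $T^\circ$. Join $a\in\attr(P)$ to $a'\in\attr(T)$ if, for every $v\in P^\circ$:
\begin{itemize}
\item $\overline{v}=a$ implies $\overline{\phi(v)}=a'$;
\item the number of leaves of $P$ with parent $v$ and label $a$ is at most the number of children of $\phi(v)$ that have label $a'$ and lie outside $\phi(P^\circ)$.
\end{itemize}
The cipher of an occurrence extending $\phi$ is a matching of this bipartite graph that covers $\attr(P)$. Conversely, given such a matching $f$, the leaves with parent $v$ and label $a$ can be sent to distinct unused children of $\phi(v)$ with label $f(a)$. Different pairs $(v,a)$ use disjoint sets of nodes, since $\phi$ and $f$ are injective. One bipartite matching computation therefore decides whether $\phi$ extends to an occurrence.
\end{proof}

\subsection{Enumeration tree}

\paragraph{Canonical forms} To avoid storing the output, we choose a representative of each pattern.

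\begin{lemma}\label{lem:can}
There is a labelled tree $\can(P)\sim P$, with numbered nodes, that depends only on the class of $P$ under $\sim$. If $\#P\geq2$ and $\degr(P^\circ)\leq d$, it can be computed in polynomial space and in time $\#P^{O(1)}R(P^\circ)^{2\log d}$.
\end{lemma}

\begin{proof}
The one-node case is trivial. Otherwise, choose an order on the children of each node of $P^\circ$ and number $P^\circ$ in preorder. The \emph{signature} of a label $a$ records, for each $v\in P^\circ$, whether $\overline{v}=a$ and how many leaves of $P$ have parent $v$ and label $a$. The ordered skeleton and the sorted list of signatures form a code. From the code one rebuilds a tree equivalent to $P$, using label $j$ for the $j$th signature.

The set of codes obtained from all choices of orders is invariant under $\sim$. Let $\can(P)$ be rebuilt from the least of them. The number of choices is the product of $\degr(v)!$ over the nodes of $P^\circ$, with degrees taken in $P^\circ$, and \eqref{eq:keys} bounds it.
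\end{proof}

\paragraph{Reverse search} For $\#P\geq2$, let $\pred(P)$ be the canonical form of the tree obtained by deleting the first leaf of $\can(P)$. An induced subtree of a frequent pattern is frequent. Thus $\pred$ arranges the frequent patterns in an enumeration tree \cite{af}, rooted at the one-node pattern.

An \emph{extension} of $Q$ is obtained by attaching one new leaf, whose label is either in $\attr(Q)$ or new. Up to $\sim$ there are at most $\#Q(\#Q+1)$ extensions, and they include all the children of $Q$ in the enumeration tree.

The algorithm works in rounds $k=1,2,\dots$ Round $k$ calls \textsc{Explore} on the one-node pattern with target size $k$. The algorithm stops after the first round without output.

\begin{algorithm}[h]
\caption{\textsc{Explore}}
\KwIn{a frequent pattern $Q$ in canonical form, a target size $k\geq\#Q$}
\eIf{$\#Q=k$}{Output $Q$\;}{
$L\gets$ the set of canonical forms of the extensions of $Q$\;
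\For{$P\in L$}{
\If{$\pred(P)=Q$ \textbf{\emph{and}} $P\sqsubseteq T_j$ for at least $\theta$ indices $j$}{\textsc{Explore}$(P,k)$\;}
}}
\end{algorithm}

\subsection{Analysis of the delay}

Many prunings of a tree may be isomorphic, in which case they may give a single pattern. Let $I(P)$ be the number of prunings of $P$ up to isomorphism of topologies. For bounded degree, the loss is only polynomial.

\begin{lemma}\label{lem:count}
If $\degr(P)\leq d$, then $R(P)\leq(1+I(P))^{32d^4}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{theorem}\label{thm:upper}
The algorithm solves the mining problem in polynomial space. For every $d$ there is a constant $C_d$ such that, if $\degr(T_j^\circ)\leq d$ and $\alpha(T_j)\leq\alpha$ for all $j$, then the delay after the $i$th output is at most $(n+i)^{C_d(1+\alpha)}$.
\end{theorem}

\begin{proof}
Round $k$ traverses the enumeration tree down to size $k$, so it outputs each frequent pattern with $k$ nodes exactly once. The recursion has depth at most $n$, and each call stores polynomially many patterns. This gives correctness and the space bound.

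Let $k\geq2$ and let $M$ be the number of frequent patterns with fewer than $k$ nodes. Round $k$ examines the extensions $P$ of each such pattern $Q$. The skeleton $Q^\circ$ embeds in some $T_j^\circ$, and $P^\circ$ has at most one more node, so $\degr(P^\circ)\leq d+1$. Moreover, every pruning of $P^\circ$ is a pruning of $Q$. With the inherited labels, it is a frequent pattern with fewer than $k$ nodes. Non-isomorphic topologies give different patterns, hence $I(P^\circ)\leq M$. By Lemma~\ref{lem:count},
$$R(P^\circ)\leq(1+M)^{32(d+1)^4}.$$
The same bounds hold after deleting a leaf of $P$, which covers the computation of $\pred(P)$. By Lemmas~\ref{lem:test} and~\ref{lem:can}, round $k$ takes time $(n+M)^{O_d(1+\alpha)}$.

All $M$ patterns have been output before this round begins. Since a delay overlaps at most two rounds, the result follows.
\end{proof}

The algorithm does not need to know $d$ or $\alpha$.

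\section{Lower bound for a fixed topology}\label{s:lower}

We now show that the exhaustive placement of skeletons cannot be avoided. Large ambiguity only says that some shape has many embeddings. To write a formula on them, we need choices that can be made independently, at places of the shape that are fixed in advance.

\subsection{From many embeddings to independent choices}

Let $P$ and $T$ be topologies, and let each key node $u$ of $P$ come with a set $X_u$ of nodes of $T$. A homomorphism $\phi:P\to T$ is \emph{admissible} if $\phi(u)\in X_u$ for all key nodes $u$.

Let $b=(b_u)_{u\in K(P)}$ be a vector of positive integers. Starting from the leaves of $P$, we say that a node $x\in T$ \emph{supports $b$ at} a key node $w$ if $x\in X_w$ and, for every successor $u$ of $w$, at least $b_u$ descendants of $x$ at distance $\lambda(u)$ support $b$ at $u$. In that case one can place the threads from top to bottom with at least $b_u$ options for the thread of $u$, whatever options were taken before.

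The first assertion below is a version for trees of the fact that a set system has as many order-shattered sets as it has members \cite{ars}.

\begin{lemma}\label{lem:box}
Let $H$ be the number of admissible homomorphisms that send $\troot(P)$ to $x$. Then $x$ supports exactly $H$ vectors at $\troot(P)$. If $H>0$, one of them satisfies
$$H\leq R(P)^2\prod_{u\in K(P)}b_u^2.$$
\end{lemma}

\begin{proof}
For a key node $w$, let $H(w,x)$ count the admissible homomorphisms of $P(w)$ that send $w$ to $x$. Let $B(w,x)$ be the set of vectors, indexed by the key nodes strictly below $w$, that $x$ supports at $w$. We prove $H(w,x)=\#B(w,x)$ by induction. Both sides are $0$ if $x\notin X_w$, and both are $1$ if $x\in X_w$ and $w$ is a leaf.

In the remaining case, the image of a thread is determined by the image of its last node, so
$$H(w,x)=\prod_u\sum_yH(u,y),$$
where $u$ runs over the successors of $w$ and $y$ over the descendants of $x$ at distance $\lambda(u)$. Fix $u$. For a vector $b'$ indexed by the key nodes strictly below $u$, let $\nu(b')$ be the number of such $y$ with $b'\in B(u,y)$. By induction, $\sum_yH(u,y)=\sum_{b'}\nu(b')$. This is the number of pairs $(b_u,b')$ with $1\leq b_u\leq\nu(b')$. An element of $B(w,x)$ is exactly a choice of one such pair for each $u$, which proves the equality.

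Let $V$ be the largest value of $\prod_ub_u$ over supported vectors. Summing over all vectors of positive integers and using \eqref{eq:keys}, we get
$$H\leq V^2\sum_b\prod_ub_u^{-2}=V^2(\pi^2/6)^{\#K(P)}\leq V^2R(P)^2.\qedhere$$
\end{proof}

\subsection{Writing a formula with labels}

\begin{definition}
A \emph{frame} of degree $d$ is a tuple $(Q,S,\psi,b)$ such that:
\begin{itemize}
\item $Q$ and $S$ are topologies of degree at most $d$;
\item $\psi:S\to Q$ is a homomorphism that maps root to root;
\item $\troot(S)$ supports $b=(b_u)_{u\in K(Q)}$ at $\troot(Q)$, for the sets $X_u=\psi^{-1}(u)$.
\end{itemize}
Its \emph{capacity} is $\sum_{u\in K(Q)}q_u$, where $q_u=\big\lfloor\log b_u/(3\log(2d))\big\rfloor$.
\end{definition}

We say that $x\in S$ lies \emph{over} $\psi(x)$. The trees $Q^+$ and $S^+$ are obtained by adding above the root a path of $d$ nodes, the \emph{stem}. We extend $\psi$ by mapping stem to stem.

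\begin{proposition}\label{prop:encode}
Suppose we are given a frame, a topology $U$ with $S^+$ as an induced subtree, and a formula $F$ whose number of clauses is at most the capacity. In time polynomial in $\#U$, one can compute three labellings of $U$ such that:
\begin{enumerate}[(i)]
\item at most $\#U\cdot R(Q^+)$ patterns are common to all three;
\item some common pattern has $\#Q^+$ nodes if and only if $F$ is satisfiable.
\end{enumerate}
\end{proposition}

\begin{proof}
Repeat clauses until their number equals the capacity, and assign $q_u$ of them to each $u\in K(Q)$. We first build a labelling $P$ of $Q^+$ and a labelled pruning $T$ of $S^+$ such that $P\sqsubseteq T$ if and only if $F$ is satisfiable.

\smallskip\noindent\textit{A. Selection of paths.}
Select $\troot(S)$ and proceed downwards. Suppose that a selected node $x$ supports $b$ at $w$, and let $u$ be a successor of $w$. Write $q=q_u$. At least $b_u\geq(2d)^{3q}$ descendants of $x$ at distance $\lambda(u)$ support $b$ at $u$. We have
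\begin{equation}\label{eq:room}
\lambda(u)>3q.
\end{equation}
This is clear if $q=0$, and otherwise follows from $d^{\lambda(u)}\geq b_u>d^{3q}$.

At most $d^{3q}$ of these descendants have the same ancestor $3q$ levels up. We can therefore select $7^q$ of them for which these ancestors are distinct. Below $x$, the paths to the selected nodes lie over the thread of $u$, and the last $3q$ nodes of each path belong to no other. Index these paths by the $7^q$ ways to choose, separately for each clause assigned to $u$, values of its three variables that satisfy it.

Let $T$ consist of the stem, $\troot(S)$ and all selected paths. Following one selected path for each thread, from top to bottom, gives an embedding $\phi:Q^+\to T$ with $\psi\circ\phi=\id$. We call it a \emph{section}. Every homomorphism $\phi:Q^+\to T$ with $\psi\circ\phi=\id$ is a section, because the nodes of $T$ over key nodes of $Q$ are the selected ones.

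\smallskip\noindent\textit{B. Labels.}
The last $3q_u$ nodes of the thread of $u$ are called \emph{clause nodes}. By \eqref{eq:room}, none of them is first in its thread, so each is an only child. In $P$, label them by the variables of the clauses assigned to $u$, three nodes per clause. Order the variables within each clause so that consecutive nodes receive different variables.

The other nodes of $P$ receive \emph{colours} in $\{0,\dots,d\}$. The stem is labelled $1,\dots,d$, and $\troot(Q)$ is labelled $0$. Going downwards, give the non-clause children of each node distinct colours that differ from the label of this node. No edge of $P$ joins two equal labels.

In $T$, a node over a coloured node receives the same colour. A node over a clause node with variable $z$ lies on a unique selected path. It receives the label $(z,\varepsilon)$, where $\varepsilon$ is the value that the index of this path gives to $z$ in that clause.

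\smallskip\noindent\textit{C. Occurrences.}
Let $\sigma$ satisfy $F$. For each thread, follow the path indexed by the restrictions of $\sigma$ to its clauses. This section is an occurrence, with the cipher that fixes colours and maps $z$ to $(z,\sigma(z))$.

Conversely, let $\phi$ be an occurrence with cipher $f$. Since $\psi$ preserves depth, the height of $T$ is at most that of $P$. Hence $\phi$ maps root to root. The first $d+1$ levels of both trees have one node each, with the same colours, so $f$ fixes every colour.

We check $\psi(\phi(v))=v$ by induction on depth. If it holds for $\parent(v)$, then $\psi(\phi(v))$ is a child of $\parent(v)$. Either $v$ is the only child, or all these children have distinct colours and $\phi(v)$ has the colour of $v$. In both cases $\psi(\phi(v))=v$.

So $\phi$ is a section. For each variable $z$, it follows that $f(z)=(z,\sigma(z))$ for some value $\sigma(z)$. The three nodes of a clause are sent into one selected path, so $\sigma$ satisfies this clause. Thus $F$ is satisfiable.

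\smallskip\noindent\textit{D. Completion of the labellings.}
Regard $T$ as an induced subtree of $U$, and also $P$, by means of any section. We define three labellings of $U$.
\begin{itemize}
\item In $U_1$, each node takes the label that the nearest node of $P$ has in $P$.
\item In $U_2$, each node takes the label that the nearest node of $T$ has in $T$.
\item In $U_3$, the nodes of $P$ keep their labels from $P$, and all others receive distinct new labels.
\end{itemize}
No edge of $U_3$ joins equal labels, so the same is true of any common pattern. Every edge of $U_1$ outside $P$, and every edge of $U_2$ outside $T$, does join equal labels. A common pattern with at least one edge must therefore occur inside $P$ and inside $T$. Hence the patterns common to $U_1,U_2,U_3$ are exactly those common to $P$ and $T$.

Such a pattern has $\#Q^+$ nodes only if it is $P$ itself, which gives (ii). An induced subtree of $P$ is determined by its top node and by the pruning obtained when the ancestors of this node are added. There are thus at most $\#U\cdot R(Q^+)$ of them, which gives (i).
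\end{proof}

\subsection{Optimality of the exponent}

\begin{proposition}\label{prop:frame}
For every $d$ there are $\kappa_d>0$ and $\alpha_d>0$ with the following property. If $\degr(U^\circ)\leq d$ and $\alpha(U)\geq\alpha_d$, then there is a frame $(Q,S,\psi,b)$ of degree $d$, with $S^+$ an induced subtree of $U$, whose capacity is at least
$$\kappa_d\,\alpha(U)\,\log\big(\#U\cdot R(Q^+)\big).$$
\end{proposition}

\begin{proof}
Write $\alpha=\alpha(U)$. Only finitely many topologies embed in $U^\circ$, so some $P$ satisfies $\emb(P,U^\circ)=Z^\alpha$, where $Z=R(P)\#U\geq2$. Note that $\degr(P)\leq d$.

\smallskip\noindent\textit{A. Room for the stem.}
Let $\Delta=d^d$. The tree $P$ has at most $2\Delta$ nodes of depth at most $d$, of which at most $\Delta$ have depth $d$. These top nodes can be placed in $U^\circ$ in at most $Zd^{2\Delta}$ ways. For $v\in P$ of depth $d$ and $y\in U^\circ$ of depth at least $d$, consider the number of embeddings of $P(v)$ in $U^\circ$ that send $v$ to $y$. Let $E$ be the maximum of these numbers and of $1$. Then $Z^\alpha\leq Zd^{2\Delta}E^\Delta$. Since $\log Z\geq1$,
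\begin{equation}\label{eq:E}
\log E\geq\Big(\frac{\alpha-1}{\Delta}-2\log d\Big)\log Z.
\end{equation}
For large $\alpha$ we have $E>1$, so $E$ is attained by a pair $(v,y)$. Put $Q=P(v)$. Then $Q^+$ is a pruning of $P$, and $R(Q)\leq\#U\cdot R(Q^+)\leq Z$.

\smallskip\noindent\textit{B. A random projection.}
Set $\psi(y)=v$ and proceed downwards in $U^\circ$. If $\psi(x)$ is not a leaf of $Q$, map each child of $x$ independently to a uniformly random child of $\psi(x)$. If it is a leaf, discard the nodes below $x$. The domain $S$ of $\psi$ is an induced subtree rooted at $y$, and the $d$ nearest proper ancestors of $y$ provide its stem.

Let $\phi$ be one of the $E$ embeddings. As $\phi$ is injective, the event $\psi\circ\phi=\id$ prescribes one random choice at each of $\#Q-1$ distinct nodes. By \eqref{eq:keys}, its probability is
$$\prod_{w\in Q\text{ not a leaf}}\degr(w)^{-\degr(w)}\geq Z^{-2\log d}.$$
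We can thus fix $\psi$ so that at least $EZ^{-2\log d}$ of these embeddings satisfy $\psi\circ\phi=\id$.

\smallskip\noindent\textit{C. Capacity.}
These embeddings are admissible for $X_u=\psi^{-1}(u)$. Lemma~\ref{lem:box} gives a supported vector $b$ with
$$2\sum_u\log b_u\geq\log E-(2\log d+2)\log Z.$$
Rounding down the $q_u$ loses at most $\#K(Q)\leq2\log Z$ in total. With \eqref{eq:E}, the capacity is at least
$$\left(\frac{(\alpha-1)/\Delta-4\log d-2}{6\log(2d)}-2\right)\log Z.$$
For large $\alpha$ this exceeds $\kappa_d\,\alpha\log Z$, with $\kappa_d=1/(12\Delta\log(2d))$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume circuit ETH. For every $d$ there is $c_d>0$ such that, for every algorithm, there is $\alpha_0$ with the following property. Every topology $U$ with $\degr(U^\circ)\leq d$ and $\alpha(U)\geq\alpha_0$ has three labellings on which the algorithm does not solve the mining problem, with $\theta=3$, within $(n+N)^{c_d\,\alpha(U)}$ steps.
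\end{theorem}

\begin{proof}
Write $\alpha=\alpha(U)\geq\alpha_d$, and suppose that the algorithm succeeds within $(n+N)^{c\alpha}$ steps on all triples of labellings of $U$. Take the frame of Proposition~\ref{prop:frame}. Let $m$ be its capacity and $Y=\#U\cdot R(Q^+)$, so that
$$m\geq\kappa_d\,\alpha\log Y\geq\kappa_d\,\alpha.$$

Given a formula with $m$ clauses, apply Proposition~\ref{prop:encode}, run the algorithm, and look for an output with $\#Q^+$ nodes. This decides satisfiability. Here $n+N\leq4Y\leq Y^3$. With $U$ and the frame hard-wired, the procedure is simulated by a circuit of size at most $CY^{a(1+c\alpha)}$, where $a$ is an absolute constant and $C$ depends only on $d$ and on the algorithm. The logarithm of this size is at most
$$\log C+\frac{a}{\kappa_d}\Big(\frac1\alpha+c\Big)m.$$
Let $\delta$ be given by circuit ETH and take $c=c_d=\delta\kappa_d/(2a)$. If $\alpha$ is large enough, then $m$ is large and the last expression is less than $\delta m$, a contradiction.
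\end{proof}

\section{Classes of topologies}\label{s:classes}

\subsection{Estimation of the ambiguity}

The definition of $\alpha$ ranges over all shapes. We now bound it by a quantity that only measures how the tree spreads out at successive scales.

\begin{definition}
A sequence $(\lambda_1,b_1),\dots,(\lambda_k,b_k)$ of pairs of positive integers is a \emph{cascade from} $x\in T$ if $k=0$, or if $(\lambda_2,b_2),\dots,(\lambda_k,b_k)$ is a cascade from at least $b_1$ descendants of $x$ at distance $\lambda_1$. With $h_i=\lambda_i+\dots+\lambda_k$, its \emph{weight} is
$$\sum_{i=1}^k\frac{\log b_i}{\log(1+h_i)}.$$
We denote by $D(T)$ the largest weight of a cascade in $T$, with $D=0$ for an empty skeleton.
\end{definition}

\begin{proposition}\label{prop:cascade}
Every tree $U$ satisfies $\alpha(U)\leq2D(U^\circ)+2$.
\end{proposition}

\begin{proof}
Write $D=D(U^\circ)$. Fix $P$, take every $X_u$ equal to $U^\circ$, and suppose that $x$ supports $b$ at $\troot(P)$. It suffices to prove $\prod_ub_u\leq R(P)^D$. Indeed, Lemma~\ref{lem:box} then gives $\emb(P,U^\circ)\leq\#U\cdot R(P)^{2D+2}$.

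For $u\in K(P)$, with $v$ running over the successors of $u$, define
$$\rho(u)=\lambda(u)+\prod_v\rho(v)\qquad\text{and}\qquad\omega(u)=\frac{\log b_u}{\log\rho(u)}+\max_v\omega(v).$$
An empty product is $1$ and an empty maximum is $0$. The number $\rho(u)$ counts the ways in which a pruning can meet the thread of $u$ together with $P(u)$. Hence $R(P)$ is the product of $\rho(u)$ over the successors $u$ of the root. Since $\sum_v\log\rho(v)\leq\log\rho(u)$, induction from the leaves gives
\begin{equation}\label{eq:chain}
\sum_{u'\in K(P)\cap P(u)}\log b_{u'}\;\leq\;\log b_u+\sum_v\omega(v)\log\rho(v)\;\leq\;\omega(u)\log\rho(u).
\end{equation}

Let $u$ be a successor of the root. There is a chain of successors $u=u_1,\dots,u_k$, ending at a leaf, such that $\omega(u)=\sum_i\log b_{u_i}/\log\rho(u_i)$. The pairs $(\lambda(u_i),b_{u_i})$ form a cascade from $x$, and $\rho(u_i)\geq1+\lambda(u_i)+\dots+\lambda(u_k)$. Therefore $\omega(u)\leq D$. Summing \eqref{eq:chain} over the successors of the root completes the proof.
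\end{proof}

\begin{proposition}\label{prop:three}
Let $\degr(U^\circ)\leq d$ and $n\geq\max(\#U,4)$.
\begin{enumerate}[(a)]
\item If $U$ has Strahler number at most $s$, then $D(U^\circ)\leq(1+\log d)\,s$.
\item If each node has at most $A(r+1)^\gamma$ descendants at distance $r$, for all $r$, with $A\geq1$ and $\gamma\geq0$, then $D(U^\circ)\leq2\gamma(1+\log\log n)+2\log A$.
\item In all cases, $D(U^\circ)\leq\sqrt{\log n}\,\log d+2\log n/\log\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a cascade in $U^\circ$. For each $i$, some node has at least $b_ib_{i+1}\cdots b_k$ descendants in $U^\circ$ at distance $h_i$.

(a) For $1\leq i\leq k+1$, consider the nodes of $U^\circ$ from which $(\lambda_i,b_i),\dots,(\lambda_k,b_k)$ is a cascade. Let $s_i$ be their least Strahler number in $U$. For $i\leq k$, a node attaining $s_i$ has $b_i$ descendants in $U^\circ$ at distance $\lambda_i$ with Strahler number at least $s_{i+1}$. The Strahler number never increases downwards, so it drops at most $s_i-s_{i+1}$ times on the path to such a descendant.

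At most one child of a node has the same Strahler number as this node. The path is thus determined by the depths of the drops and the children taken there. Hence
$$b_i\leq(1+d\lambda_i)^{s_i-s_{i+1}}\leq(1+h_i)^{(1+\log d)(s_i-s_{i+1})},$$
and the resulting bound on the weight telescopes.

(b) Group the indices $i$ according to the integer $j$ with $2^j\leq\log(1+h_i)<2^{j+1}$. Then $0\leq j\leq\log\log n$. Applying the growth bound at the first index of group $j$ shows that the sum of $\log b_i$ over this group is at most $\log A+\gamma2^{j+1}$. The group contributes at most $2\gamma+2^{-j}\log A$ to the weight.

(c) The product of the $b_i$ with $h_i\leq\sqrt{\log n}$ is at most $d^{\sqrt{\log n}}$, and their denominators are at least $1$. The product of the others is at most $n$, and their denominators are at least $\frac12\log\log n$.
\end{proof}

Item (b) applies to most binary topologies.

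\begin{corollary}\label{cor:random}
Let $n$ be odd and let $U$ be uniform among the ordered trees with $n$ nodes in which every node has $0$ or $2$ children. After forgetting the order, $\alpha(U)=O(\log\log n)$ with probability $1-O(n^{-1/2})$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{thm:class}
Let $\cT$ be a class of topologies that is hereditary, or whose skeletons have bounded degree. Exactly one of the following cases holds.
\begin{enumerate}[(i)]
\item The ambiguity is bounded on $\cT$. Then mining on $\cT$ is possible in incremental polynomial time and polynomial space.
\item The ambiguity is unbounded and the skeletons have bounded degree. Then mining on $\cT$ is possible in time $(n+N)^{O(\log n/\log\log n)}$. Under circuit ETH, it is not possible in output-polynomial time.
\item The skeletons have unbounded degree. Then mining on $\cT$ is NP-hard already on datasets with $N=n^{O(1)}$. Unless $\mathrm{P}=\mathrm{NP}$, it is not possible in output-polynomial time.
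\end{enumerate}
\end{theorem}

\begin{proof}
Let $W_k$ be the tree made of a root and $k$ \emph{legs}, each a path of two nodes hanging from the root. If the skeletons have unbounded degree, then $\cT$ is hereditary and contains every $W_k$. The star $W_k^\circ$ has $2^k$ prunings and $k!$ embeddings in itself, so $\alpha(W_k)\to\infty$. The three cases are therefore exclusive, and in case (i) the skeletons have bounded degree.

The algorithms in (i) and (ii) come from Theorem~\ref{thm:upper} and Propositions~\ref{prop:cascade} and~\ref{prop:three}. The lower bound in (ii) follows from Theorem~\ref{thm:lower}.

For (iii), we use the standard device of a two-element dataset in which one element has few subpatterns (see \cite{welke}). Deciding whether a graph $G$ on $3k$ vertices can be partitioned into triangles is NP-complete \cite{gj}. Let $T$ have a root with a special label and, for each ordered pair $(a,a')$ of adjacent vertices, a leg labelled $a$ then $a'$. Let $P$ have a root with a special label and, for $1\leq j\leq k$, three legs labelled $(x_j,y_j)$, $(y_j,z_j)$ and $(z_j,x_j)$, where the $3k$ labels $x_j,y_j,z_j$ are distinct. An occurrence must map root to root, so $P\sqsubseteq T$ if and only if $G$ has $k$ disjoint triangles.

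A pruning of $P$ meets each triple of legs in one of $27$ ways. Up to $\sim$, it is determined by how often each way is used. The induced subtrees that avoid the root give at most two more patterns. The dataset $(P,T)$ with $\theta=2$ thus has $N\leq(k+1)^{27}+2$, and its output tells whether $P\sqsubseteq T$.
\end{proof}

\subsection{Exponents of three families}

On explicit families, frames can be constructed by an algorithm, and ETH is enough.

\begin{theorem}\label{thm:families}
Fix $d$. On datasets whose skeletons have degree at most $d$, the algorithm of Section~\ref{s:algo} has total time:
\begin{enumerate}[(a)]
\item $(n+N)^{O(s)}$ if all trees have Strahler number at most $s$;
\item $(n+N)^{O(\log\log n)}$ if, for a fixed $\gamma\geq1$ and all $r$, each node has at most $(r+1)^\gamma$ descendants at distance $r$;
\item $(n+N)^{O(\log n/\log\log n)}$ with no further assumption.
\end{enumerate}
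Under ETH, these exponents are optimal already for binary trees. In (b) and (c), no algorithm achieves the bound with $o$ in place of $O$. In (a), there is $c>0$ such that, for each large enough fixed $s$, no algorithm runs in time $n^{O(1)}N^{cs}$; in particular, none has polynomial delay.
\end{theorem}

\begin{proof}
The upper bounds combine Theorem~\ref{thm:upper} with Propositions~\ref{prop:cascade} and~\ref{prop:three}. The lower bounds follow from Proposition~\ref{prop:encode}, applied to the frames of Appendix~\ref{app:frames}.
\end{proof}

The classification takes a simpler form for classes that are also closed under \emph{smoothing}, i.e.\ removing a non-root node with one child and attaching this child to the parent of the removed node.

\begin{corollary}
Assume ETH, and let $\cT$ be hereditary and closed under smoothing. Mining on $\cT$ is possible in output-polynomial time if and only if both the degree of skeletons and the Strahler number are bounded on $\cT$.
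\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:families}(a). Unbounded degree is excluded by Theorem~\ref{thm:class}(iii). By induction on its definition, Strahler number $s$ implies that some induced subtree is a subdivision of the complete binary tree of height $s-1$. If $s$ is unbounded, $\cT$ thus contains all binary trees, and the lower bound of Theorem~\ref{thm:families}(c) applies.
\end{proof}

\begin{remark}
Without closure under smoothing, bounded Strahler number is not necessary. Consider the trees whose leaves all have the same depth, in which nodes at distance $y_j=2^{2^j}$ above the leaves, $j\geq1$, have two children and the other inner nodes have one. In a cascade, $\log b_i$ is at most the number of levels $y_j$ crossed during step $i$. For every crossed level except the lowest, the corresponding step has $h_i\geq y_j-y_{j-1}\geq y_j/2$. The weight is thus at most $1+\sum_{j\geq2}1/(2^j-1)<2$. These trees have bounded ambiguity and unbounded Strahler number.
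\end{remark}

\begin{remark}
The constants of Theorems~\ref{thm:upper} and~\ref{thm:lower} depend on $d$ and are far apart. Our results do not classify non-hereditary classes whose skeletons have unbounded degree, and we give no efficient method for computing $\alpha(U)$ exactly.
\end{remark}

\appendix

\section{Number of non-isomorphic prunings}\label{app:count}

We prove Lemma~\ref{lem:count}. Let $P_1,\dots,P_j$, with $0\leq j\leq d$, be the subtrees at the children of $\troot(P)$. Write $R,I$ for $R(P),I(P)$ and $R_i,I_i$ for $R(P_i),I(P_i)$, ordered so that $I_1\geq\dots\geq I_j$. Then $R=\prod_i(1+R_i)$. Up to isomorphism, a pruning of $P$ is a multiset formed by picking, for each $i$, either nothing or one of the $I_i$ isomorphism classes of prunings of $P_i$.

\paragraph{Two lower bounds on $I$} Number all isomorphism classes by distinct positive integers, and give the number $0$ to the empty pick. Start with all picks empty, and repeatedly advance one pick to the next larger number available for it. This can be done $\sum_iI_i$ times, and the sum of the picked numbers increases at each step. Hence
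\begin{equation}\label{eq:add}
I\geq1+\sum_iI_i.
\end{equation}
Next, nonempty picks from exactly $P_1,\dots,P_r$ give at least $I_1\cdots I_r/r!$ multisets of cardinality $r$. For $j\geq1$, this yields
\begin{equation}\label{eq:mult}
I\geq1+I_1+G,\qquad\text{where}\qquad G=\sum_{r=2}^j\frac{I_1\cdots I_r}{r!}.
\end{equation}

\paragraph{A combined bound} Let $L=16d^4$. We claim that
\begin{equation}\label{eq:comb}
L\Big(\prod_i\big(1+I_i/L\big)-1\Big)\leq I-\frac12.
\end{equation}
In the expansion of the left-hand side, the terms of degree $r\geq2$ sum to at most $d^rL^{1-r}I_1\cdots I_r/r!$. Since $d^rL^{1-r}\leq1/(16d^2)$, the left-hand side is at most $\sum_iI_i+G/(16d^2)$.

If $G\leq8d^2$, the claim follows from \eqref{eq:add}. Otherwise $j\geq2$ and $I_2^2\leq I_1I_2\leq2G$, so
$$\sum_{i\geq2}I_i\leq d\sqrt{2G}\leq G/2.$$
The left-hand side of \eqref{eq:comb} is then at most $I_1+G$, and the claim follows from \eqref{eq:mult}.

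\paragraph{Induction} Let $c=1/(2L)$. We show that $(1+R)^c\leq1+I/L$ by induction on $P$. The induction hypothesis and \eqref{eq:comb} give
$$R^c=\prod_i(1+R_i)^c\leq\prod_i(1+I_i/L)\leq1+\frac IL-c,$$
also when $j=0$. By concavity and $R\geq1$, we have $(1+R)^c\leq R^c+c$, which completes the induction. Therefore $R\leq(1+I)^{2L}=(1+I)^{32d^4}$.

\section{Explicit frames}\label{app:frames}

We prove the lower bounds of Theorem~\ref{thm:families}. All frames below have degree $2$, so $q_u=\lfloor(\log b_u)/6\rfloor$. We take $U=S^+$, and each frame can be built in time polynomial in $\#U$. Proposition~\ref{prop:encode} then produces datasets with
$$n=3\,\#U\qquad\text{and}\qquad N\leq\#U\,(R(Q)+2).$$

\subsection{Combs}

Let $B$ be a binary tree with $\beta$ leaves, all at depth $L$. Let $S$ be a path of $k$ nodes, the spine, each of which has as an additional child the root of a copy of $B$. Define $Q$ in the same way with a path of $L+1$ nodes in place of $B$, and let $\psi$ collapse each copy of $B$ onto the corresponding path.

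Put $b_u=\beta$ at the $k$ leaves of $Q$ and $b_u=1$ elsewhere. This is a frame of capacity $k\lfloor(\log\beta)/6\rfloor$. In a pruning of $Q$, each spine node is either absent, or present with between $0$ and $L+1$ nodes of its path. Hence $R(Q)\leq(L+3)^k$. Also $\#U=O(k2^L)$.

\paragraph{Item (a)} Take $L=s^2$, and let $B$ be the prefix tree of the binary words of length $L$ with at most $s-2$ ones. By induction, a node from which $j$ more ones are allowed has Strahler number at most $j+1$. So $B$ has Strahler number at most $s-1$, and $U$ has Strahler number at most $s$.

We have $\beta\geq\binom{s^2}{s-2}\geq s^{s-2}$, so for large $s$ the capacity is at least $k(s\log s)/7$. A formula with $m$ clauses fits with $k=\lceil7m/(s\log s)\rceil$. For fixed $s$, this gives $n=O(m)$ and, since $L+3\leq s^3$,
$$N=O\big(m\,2^{21m/s}\big).$$
An algorithm running in time $n^{O(1)}N^{cs}$ would decide satisfiability in time $m^{O(1)}2^{21cm}$. This contradicts ETH for $c=\delta/22$. Polynomial delay implies total time $n^{O(1)}N$, which is thus excluded when moreover $cs\geq1$.

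\paragraph{Item (c)} Given $m$, let $L$ be the least multiple of $6$ with $L^2/6\geq m$. Take $k=L$ and let $B$ be complete, so that the capacity is $L^2/6$. Then $\log n=\Theta(L)$ and $\log(n+N)=O(L\log L)$. The reduction takes time $2^{O(L)}$. An exponent $o(\log n/\log\log n)$ would give total time $2^{o(L^2)}=2^{o(m)}$, contrary to ETH.

\subsection{Trees of linear growth}

For item (b), the frame spreads its capacity evenly over about $\log\log n$ scales. It suffices to treat $\gamma=1$.

\paragraph{Construction} Let $S_0$ and $Q_0$ be single nodes. For $j\geq1$, the root of $S_j$ has two descending paths of $2^{j-1}$ edges, each ending at the root of a copy of $S_{j-1}$. The tree $Q_j$ is built in the same way from $Q_{j-1}$, with two paths if $j\in\{1,2,4,8,\dots\}$ and one path otherwise. The homomorphism $\psi:S_j\to Q_j$ keeps the two paths apart in the first case, identifies them in the second, and continues recursively. We take $S=S_{2^J}$ and $Q=Q_{2^J}$ for an integer $J\geq4$.

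\paragraph{Growth} The nodes of $U$ with two children lie at distances $2^j-1$ above the leaves, with $j\geq1$. Any $t\geq1$ of these levels span at least $2^t-2$ edges. A descending path of $r$ edges that leaves $t$ such nodes therefore has $2^t-2\leq r-1$. Hence every node has at most $r+1$ descendants at distance $r$.

\paragraph{Capacity} For $0\leq i<J$, the tree $Q$ contains $2^{J-i}$ copies of $Q_{2^i}$, and the root $u$ of each is a key node. Over the thread of $u$, the tree $S$ offers two options at the root of $S_j$ for each $2^i<j<2^{i+1}$. We can thus take $b_u=2^{2^i-1}$ at these nodes, and $b_u=1$ at the leaves. For $i\geq3$ we have $\lfloor(2^i-1)/6\rfloor\geq2^{i-3}$, so the capacity is at least $(J-3)2^{J-3}$.

\paragraph{Size of the output} Let $r_i=R(Q_{2^i})$. Then $r_0=4$ and $r_{i+1}\leq\big(2^{2^{i+1}}+r_i\big)^2$. By induction, $r_i\leq2^{4\cdot2^i-2}$, because both terms in the parentheses are at most $2^{4\cdot2^i-2}$. The tree $S$ has $2^{2^J}$ leaves and height $2^{2^J}-1$. Consequently,
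$$\log(n+N)=O(2^J)\qquad\text{and}\qquad\log\log n=J+O(1).$$

Given $m$, choose the least $J\geq4$ with $(J-3)2^{J-3}\geq m$, so that $J2^J=O(m)$. The reduction takes time $2^{O(2^J)}$. An exponent $o(\log\log n)$ would give total time $2^{o(J2^J)}=2^{o(m)}$, contrary to ETH.

\section{Growth of a random binary tree}\label{app:random}

We prove Corollary~\ref{cor:random}. The tree $U$ is a Galton--Watson tree with $0$ or $2$ children, each with probability $1/2$, conditioned on having $n$ nodes. By the asymptotics of Catalan numbers, the conditioning event has probability $\Theta(n^{-3/2})$.

Let $\xi_r$ be the size of generation $r$ of the unconditioned tree. Put $x_0=1/(r+1)$ and $x_{j+1}=x_j+x_j^2/2$. Iterating the generating function $(1+z^2)/2$ gives
$$\mathbb{E}\big[(1+x_0)^{\xi_r}\big]=1+x_r.$$
Since $1/x_{j+1}\geq1/x_j-1/2$, we have $x_r\leq1$. As $(1+x_0)^{r+1}\geq2$, Markov's inequality yields
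$$\mathbb{P}\big(\xi_r\geq4(r+1)\log n\big)\leq2n^{-4}.$$

In the unconditioned tree, given that the $i$th node in preorder exists, its descendants form a Galton--Watson tree with the same law. Take a union bound over $i\leq n$ and $r<n$, then divide by the probability of the conditioning event. With probability $1-O(n^{-1/2})$, every node of $U$ has at most $4(r+1)\log n$ descendants at distance $r$, for all $r$. Proposition~\ref{prop:three}(b) with $A=4\log n$ and $\gamma=1$, followed by Proposition~\ref{prop:cascade}, gives $\alpha(U)=O(\log\log n)$.

\end{document}
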